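\documentclass{amsart}
\title{How Uncomputable Must an Unbounded Utility Function Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\section{Abstract}

De Blanc (2009) showed that, under a Solomonoff-like prior, a computably unbounded utility function gives every policy an infinite or undefined expected utility. He suggested uncomputable utility functions as a way out. We determine exactly which oracles can certify that a utility function is unbounded while every policy, computable or not, keeps a finite expected utility. For priors that satisfy his assumptions and are dominated by a lower semicomputable semimeasure, there are three cases. With one action, or with infinitely many perceptions, these are the oracles that compute a diagonally noncomputable function. With finitely many perceptions and at least as many actions, there are none: no unbounded utility function works. In the remaining case, they are the oracles that compute a sequence of positive effective packing dimension together with bounds on where its complex prefixes occur. We show that this last condition is strictly stronger than computing a diagonally noncomputable function, and strictly weaker than computing a sequence of positive effective Hausdorff dimension.

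\section{AI Formalism}

Our model is that of de Blanc (2009). In each cycle $t=1,2,\dots$ an agent takes an action $y_t\in Y$ and then receives a perception $x_t\in X$. Each of $X$ and $Y$ is either $\mathbb N=\{0,1,\dots\}$ or a finite initial segment of it, with $|X|\ge2$ and $|Y|\ge1$. We write $s_a^b$ for $(s_a,\dots,s_b)$, and $\sigma\sqsubseteq x$ when $\sigma$ is a prefix of $x$.

An \emph{environment} is a function $q$ from nonempty action strings to $X$. Its replies to the string $s$ form the string $\Gamma_q(s)=(q(s_1^1),q(s_1^2),\dots,q(s))$. A \emph{policy} is any function $p$ that chooses $y_t$ from $(y_1^{t-1},x_1^{t-1})$. Policies need not be computable. This matters here, since an agent with an uncomputable utility function will use it to decide what to do.

Fix, once and for all, a \emph{past} $(y_1^h,x_1^h)$, which may be empty. Call $q$ \emph{consistent} if $\Gamma_q(y_1^h)=x_1^h$. For consistent $q$, let $W_p(q)$ be the whole perception sequence when $p$ is followed from cycle $h+1$ on. It belongs to the set $D$ of sequences that begin with $x_1^h$. Given a utility function $U:X^{\mathbb N}\to\mathbb R$ and a random environment $Q$, the expected utility of $p$ is
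\[
E\bigl(U(W_p(Q))\mid Q\text{ is consistent}\bigr).
\]

For a string $\tau\sqsupseteq x_1^h$, let $s_p(\tau)\in Y^{|\tau|}$ consist of $y_1^h$ and then the actions that $p$ takes while perceiving $\tau$. The event that $Q$ is consistent and $\tau\sqsubseteq W_p(Q)$ is exactly the event $\Gamma_Q(s_p(\tau))=\tau$.

\section{Assumptions about the Hypothesis Space}

Let $\phi_0,\phi_1,\dots$ be an acceptable numbering of the computable partial environments, and let $\Omega_C$ be the set of total ones. Let $\theta_0,\theta_1,\dots$ be an acceptable numbering of the computable partial functions on $\mathbb N$. The law of $Q$ is a prior $P$ on a set of environments that includes $\Omega_C$. Throughout, we make de Blanc's assumption:

\begin{itemize}
\item[(L)] There is a computable $\rho:\mathbb N\to\mathbb Q$ such that $0<\rho(i)\le P(\{\phi_i\})$ whenever $\phi_i$ is total.
\end{itemize}

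Replacing nonpositive values by $1$, we may take $\rho$ to be positive everywhere. Note that (L) gives the past a positive probability.

This is all we need to prove divergence. To prove convergence we also need an upper bound on $P$, which we will invoke explicitly:

\begin{itemize}
\item[(S)] The events $\Gamma_Q(s)=\tau$ are measurable, and there is a finite-valued lower semicomputable function $\nu$, defined on pairs of an action string and a perception string of equal length, such that for all $s,\tau$ and all $y\in Y$,
\[
P(\Gamma_Q(s)=\tau)\le\nu(s,\tau),\qquad \sum_{x\in X}\nu(sy,\tau x)\le\nu(s,\tau).
\]
\end{itemize}

Up to scaling, $\nu$ is a chronological semimeasure of the kind used by AIXI (Hutter, 2005).

Let $K$ denote prefix-free Kolmogorov complexity. For an example satisfying both assumptions, let $w(i)$ be $2^{-i}$ or $2^{-K(i)}$, and make $P(\{q\})$ proportional to $\sum_{\phi_i=q}w(i)$ for $q\in\Omega_C$. For $\nu(s,\tau)$, take a large constant times the sum of $w(i)$ over all $i$, total or not, with $\Gamma_{\phi_i}(s)=\tau$. The first choice of $w$ is de Blanc's own example.

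Logarithms are to base $2$. We use two standard facts (see Downey and Hirschfeldt, 2010). The \emph{coding theorem} says that a nonnegative lower semicomputable function with a finite sum is $O(2^{-K})$. \emph{Symmetry of information} gives, for strings over a fixed finite alphabet,
\begin{equation}\label{symmetry}
K(u)+K(v\mid u)\le K(uv)+O(\log(|uv|+2)).
\end{equation}

\section{Assumptions about the Utility Function}

We measure how uncomputable a utility function is by the oracle needed to certify its large values.

\begin{definition}
Let $A$ be an oracle. Then $U$ is \emph{$A$-unbounded} if there is an $A$-computable partial function $U_L$, from strings extending $x_1^h$ to integers, which takes arbitrarily large values and satisfies $U_L(\sigma)\le U(x)$ whenever $U_L(\sigma)$ is defined and $\sigma\sqsubseteq x$.
\end{definition}

For computable $A$, this is de Blanc's notion of being computably unbounded from above on $D$. As in his Lemma 1, dovetailing $U_L$ gives an $A$-computable total function $H$ such that $H(m)\sqsupseteq x_1^h$ and
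\begin{equation}\label{finder}
U(x)\ge m\quad\text{whenever } H(m)\sqsubseteq x.
\end{equation}

\begin{definition}
A policy $p$ \emph{converges} if its expected utility exists and is finite. It \emph{diverges} if the sum of $\max(U(W_p(q)),0)\,P(\{q\})$ over consistent $q\in\Omega_C$ is infinite. An oracle $A$ \emph{escapes} if there is an $A$-unbounded $U$ for which every policy converges.
\end{definition}

The expected utility of a divergent policy is $+\infty$ or undefined. De Blanc's theorem says that if $A$ is computable and $U$ is $A$-unbounded, then every policy diverges. An earlier version of it (de Blanc, 2007) covers utilities bounded below in absolute value by an unbounded computable function. Our aim is to find all the oracles that escape.

Each divergence proof will end with the following observation, which is also how de Blanc's proof ends.

\begin{lemma}\label{criterion}
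Suppose that for every $m$ there is a consistent $q\in\Omega_C$ with $U(W_p(q))\ge\max(m,1/P(\{q\}))$. Then $p$ diverges.
\end{lemma}

\begin{proof}
These utilities are unbounded, so infinitely many different environments occur. Each contributes at least $1$ to the sum.
\end{proof}

Each convergence proof will use a utility function of the following form. Let $\tau_1,\tau_2,\dots$ be an $A$-computable sequence of pairwise incomparable strings extending $x_1^h$. Its \emph{staircase} is the function with $U(x)=(-1)^nn$ if $\tau_n\sqsubseteq x$, and $U(x)=0$ if there is no such $n$. Both $U$ and $-U$ are $A$-unbounded. Under (S), a policy $p$ converges provided that
\begin{equation}\label{staircase}
\sum_n n\,\nu(s_p(\tau_n),\tau_n)<\infty.
\end{equation}
For the staircases we use, $A$ can compute $U(x)$ from a finite prefix of $x$, except possibly at the single sequence $x_1^h000\dots$. When $X$ is finite some exception is unavoidable, because continuous functions on $X^{\mathbb N}$ are then bounded.

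\section{Results}

We begin by asking how far de Blanc's conclusion extends unchanged. A total function $f$ is \emph{diagonally noncomputable} (DNC) if $f(e)\ne\theta_e(e)$ whenever the latter is defined. Kjos-Hanssen, Merkle and Stephan (2011, Theorem 2.7) proved that
\begin{equation}\label{kms}
\begin{gathered}
A\text{ computes a DNC function if and only if}\\
A\text{ computes a function }f\text{ with }K(f(n))\ge n\text{ for all }n.
\end{gathered}
\end{equation}
(They use plain complexity, which makes no difference to this statement.) Our first theorem is a short step from their result and de Blanc's argument.

\begin{theorem}\label{dnc}
\leavevmode
\begin{enumerate}
\item[(a)] If $A$ computes no DNC function and $U$ is $A$-unbounded, then every policy diverges.
\item[(b)] Assume (S). If $A$ computes a DNC function, then there is a $U$ such that $U$ and $-U$ are $A$-unbounded and every computable policy converges. If $|Y|=1$ or $X$ is infinite, then every policy converges for this $U$.
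\end{enumerate}
\end{theorem}

\begin{proof}
(a) Identify $X^*$ computably with $\mathbb N$. Choose a computable $G$ such that $\phi_{G(e)}$ first computes the string $\theta_e(e)$, and then outputs this string followed by zeros, whatever the agent does. Let
\[
f(e)=H\bigl(\max(e,\lceil1/\rho(G(e))\rceil)\bigr).
\]
No finite modification of $f$ is DNC, so $f(e)=\theta_e(e)$ for infinitely many $e$. For such $e$, the environment $\phi_{G(e)}$ is total and consistent, and its output begins with $f(e)$ under every policy. Now apply \eqref{finder} and Lemma \ref{criterion}.

(b) By \eqref{kms}, after passing to a subsequence, $A$ computes numbers $u_1<u_2<\cdots$ with $K(u_n)\ge n$. Let $\tau(u)$ be $x_1^h0^u1$ if $X$ is finite, and $x_1^h$ followed by the single symbol $u$ if $X$ is infinite. Let $U$ be the staircase of the strings $\tau(u_n)$.

For any $p$, the function $\nu_p(\tau)=\nu(s_p(\tau),\tau)$ satisfies $\sum_x\nu_p(\tau x)\le\nu_p(\tau)$. The strings $\tau(u)$ are incomparable, so $\sum_u\nu_p(\tau(u))$ is finite. If $p$ is computable, the terms are uniformly lower semicomputable. The coding theorem then gives $\nu_p(\tau(u_n))=O(2^{-n})$, and \eqref{staircase} holds.

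If $|Y|=1$, the only policy is computable. If $X$ is infinite, the expected utility depends only on the action $y_{h+1}$, which some computable policy also takes.
\end{proof}

Part (b) leaves open what happens to uncomputable policies when $X$ is finite and the agent has a choice of actions. The danger is that the agent can tell the environment where the utility is. If it has enough actions, this cannot be prevented.

\begin{theorem}\label{never}
Suppose $X$ is finite and $|Y|\ge|X|$. If $U$ is any function that is unbounded from above on $D$, then some policy diverges.
\end{theorem}

\begin{proof}
Since $D$ is compact, there is a $z\in D$ such that $U$ is unbounded from above on every neighborhood of $z$. For $m\ge h$, let $q_m$ output $z_t$ in cycles $t\le m$. In later cycles it outputs $y_t$ if $y_t\in X$, and $0$ otherwise. Each $q_m$ is computable and consistent.

Put $m_0=h$. Given $m_{k-1}$, choose $x^{(k)}\ne z$ which agrees with $z$ in the first $m_{k-1}$ places and has
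\[
U(x^{(k)})\ge\max\bigl(k,1/P(\{q_{m_{k-1}}\})\bigr).
\]
Let $m_k>m_{k-1}$ be the first place where $x^{(k)}$ and $z$ differ.

Define $p$ in cycle $t>h$ as follows, recalling that $X\subseteq Y$. If the perceptions so far agree with $z$, play $x^{(k)}_t$ for the $k$ with $m_{k-1}<t\le m_k$. If they first departed from $z$ in cycle $m_k$, play $x^{(k)}_t$. Otherwise play $0$.

In the environment $q_{m_{k-1}}$, the first $m_{k-1}$ perceptions follow $z$. From then on the agent plays the symbols of $x^{(k)}$ and has them echoed back: by the first rule through cycle $m_k$, and by the second rule afterwards. So $W_p(q_{m_{k-1}})=x^{(k)}$, and Lemma \ref{criterion} applies.
\end{proof}

We are left with $2\le|Y|<|X|<\infty$. Here the agent cannot spell out the perceptions it wants, but it may be able to send them in compressed form. The next definition describes the oracles that can frustrate this.

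\begin{definition}
A sequence $\sigma_1,\sigma_2,\dots$ of strings over a finite alphabet has \emph{rate $\delta$} if each $\sigma_n$ has a prefix $\tau$ with $|\tau|\ge n$ and $K(\tau)\ge\delta|\tau|$. An oracle is \emph{rich} if it computes a sequence of rate $\delta$ for some $\delta>0$.
\end{definition}

The oracle need not know which prefix is the complex one. It is enough for the condition to hold for all large $n$, since we can drop the first few terms. The halting problem is rich, because it computes an incompressible binary string of each length.

We need a way of compressing strings that can be decoded as the bits arrive. Block codes of the following kind are due to Ryabko (1986) and Doty (2008).

Let $V$ be the universal prefix-free machine defining $K(\cdot\mid\cdot)$, and let $Z$ be a finite alphabet. Cut a string $\sigma\in Z^{J^2}$ into $J$ blocks, the $j$th being $\sigma_{(j-1)^2+1}^{j^2}$. A \emph{code} for $\sigma$ is a concatenation $\pi=\pi_1\cdots\pi_J$ of binary programs such that $V(\pi_j\mid\sigma_1^{(j-1)^2})$ is the $j$th block. The programs are nonempty, since $V$ is universal and prefix-free. We call $\pi$ an \emph{$(n,\gamma)$-code} if $J\ge n$ and
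\[
|\pi_1\cdots\pi_j|\le\gamma(j-1)^2\qquad\text{for } n\le j\le J.
\]
For rational $\gamma$, this relation between $\pi$, $n$ and $\sigma$ is computably enumerable.

Define a decoder $\mathrm{Dec}_s(u)$, for a binary string $u$ and a time limit $s$. Having produced $j-1$ blocks, with concatenation $v$, it looks for a prefix $\pi'$ of the unread part of $u$ such that $V(\pi'\mid v)$ halts within $s$ steps and gives a string in $Z^{2j-1}$. There is at most one such prefix. If there is one, the decoder reads it, appends the block and continues. Otherwise it stops. Thus $\mathrm{Dec}$ is total and computable.

If $s$ bounds the running times of the programs in a code for $\sigma$, and $u$ begins with $\pi_1\cdots\pi_j$, then $\mathrm{Dec}_s(u)$ begins with $\sigma_1^{j^2}$. Letting $s$ grow until the input is used up, we also get
\begin{equation}\label{decode}
K(\sigma_1^{j^2})\le K(\pi_1\cdots\pi_j)+O(1).
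\end{equation}

\begin{lemma}\label{compress}
Let $0<\beta<\gamma$. For all sufficiently large $n$ the following holds. If $J\ge n$, $\sigma\in Z^{J^2}$, and $K(\sigma_1^{j^2})\le\beta j^2$ for $n\le j\le J$, then $\sigma$ has an $(n,\gamma)$-code.
\end{lemma}

\begin{proof}
Take each $\pi_j$ as short as possible. Summing \eqref{symmetry} over the first $j$ blocks gives
\[
|\pi_1\cdots\pi_j|\le K(\sigma_1^{j^2})+O(j\log(j+1)),
\]
with a constant independent of $\sigma$. For $j\ge n$ and $n$ large, this is at most $\gamma(j-1)^2$.
\end{proof}

Fortnow et al.\ (2006) proved that a sequence of positive effective packing dimension computes sequences of packing dimension arbitrarily close to $1$. Bienvenu, Doty and Stephan (2009) gave a proof by compressing the sequence. We adapt their idea to keep a bound on where the complex prefixes occur.

\begin{lemma}\label{amplify}
Let $A$ be rich, let $Z'$ be a finite alphabet, and let $0<\delta<\log|Z'|$. Then $A$ computes a sequence over $Z'$ of rate $\delta$.
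\end{lemma}

\begin{proof}
Take an $A$-computable sequence of rate $\delta_0>0$ over some $Z$. Let $\sigma_n$ be its term of index $n^2$, padded to a square length $J_n^2$. Then $J_n\ge n$. Put
\[
r_n=\max_{n\le j\le J_n}\frac{K\bigl((\sigma_n)_1^{j^2}\bigr)}{j^2},\qquad r=\liminf_n r_n.
\]
The string $\sigma_n$ has a prefix $\tau$ with $|\tau|\ge n^2$ and $K(\tau)\ge\delta_0|\tau|$. Extending $\tau$ to the next square length $j^2$ adds at most $2j$ symbols and lowers its complexity by at most $O(\log j)$. Hence $r\ge\delta_0$. Also $r<\infty$, since $Z$ is finite.

Fix $0<\eta<1$, and choose a rational $\gamma$ with $\eta\gamma<r<\gamma$. By Lemma \ref{compress}, infinitely many $\sigma_n$ have $(n,\gamma)$-codes. Given $m$, the oracle searches for some $n\ge m$ and an $(n,\gamma)$-code $\pi$ for $\sigma_n$, and outputs $\pi$. Let $j$ attain the maximum defining $r_n$. The prefix $\pi_1\cdots\pi_j$ has length at least $j\ge m$. When $m$ is large, \eqref{decode} gives
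\[
K(\pi_1\cdots\pi_j)\ge r_nj^2-O(1)\ge\eta\gamma j^2\ge\eta\,|\pi_1\cdots\pi_j|.
\]
So $A$ computes a binary sequence of rate $\eta$, for every $\eta<1$.

Finally choose $\eta<1$ and positive integers $k,l$ with $2^k\le|Z'|^l$ and $\eta k/l>\delta$. Pad each binary string to a multiple of $k$ bits, and replace each group of $k$ bits injectively by $l$ letters of $Z'$. A binary prefix of length $m$ is determined by the first $l\lceil m/k\rceil$ letters of the image and $O(1)$ further bits. A complex binary prefix therefore yields a prefix $\tau'$ with $|\tau'|\ge m/k$ and $K(\tau')\ge\eta(k/l)|\tau'|-O(1)$. Keeping every $k$th term and dropping the first few gives rate $\delta$.
\end{proof}

We can now prove the main theorem. One obstacle deserves mention. Assumption (L) gives weight only to total environments, so an environment cannot wait indefinitely for a program sent by the agent to halt. We give it a time limit, taken from the halting time of another program. If these limits are almost always too short, then the oracle solves the halting problem and is rich after all. A similar alternative, between high and DNC oracles, appears in Kjos-Hanssen, Merkle and Stephan (2011, Theorem 5.1).

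\begin{theorem}\label{main}
Suppose $X$ is finite and $|Y|\ge2$.
\begin{enumerate}
\item[(a)] If $A$ is not rich and $U$ is $A$-unbounded, then some policy diverges. The policy can be taken to be $A$-computable and to ignore its perceptions.
\item[(b)] Assume (S) and $|Y|<|X|$. If $A$ is rich, then there is a $U$ such that $U$ and $-U$ are $A$-unbounded and every policy converges. Moreover, the expected utilities are bounded and some policy attains their maximum.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We use codes over the alphabet $X$. Let $T(k)\le\infty$ be the running time of $\theta_k(0)$. For a binary string $w$ and a number $k$, let $\phi_{G(w,k)}$ be the environment that does the following on input $y_1^t$.
\begin{enumerate}
\item Compute $T(k)$.
\item Let $u$ be $w$ followed by the parities of $y_{|w|+1},\dots,y_t$. If $t\le|w|$, let $u=w$.
\item Output the $t$th symbol of $\mathrm{Dec}_{T(k)}(u)000\dots$.
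\end{enumerate}
We can take $G$ computable, and $\phi_{G(w,k)}$ is total when $T(k)<\infty$. Define the computable function
\[
F(n)=\max\Bigl(n,\ \max_{|w|=n^2,\ k\le n}\lceil1/\rho(G(w,k))\rceil\Bigr).
\]
Let $\sigma_n$ be $H(F(n))$, padded with zeros to a length $J_n^2$ with $J_n>n$.

Since $A$ is not rich, there are infinitely many $n$ such that every prefix $\tau$ of $\sigma_n$ with $|\tau|\ge n$ has $K(\tau)<|\tau|/2$. By Lemma \ref{compress}, infinitely many $\sigma_n$ have $(n,1)$-codes. So by searching, $A$ computes
\begin{itemize}
\item numbers $n_1<n_2<\cdots$ with $n_1^2\ge h$ and $n_{i+1}\ge J_{n_i}$;
\item an $(n_i,1)$-code $\pi^{(i)}$ for each $\sigma_{n_i}$;
\item a bound $s_i$ on the running times of the programs in $\pi^{(i)}$.
\end{itemize}
Let $v^{(i)}=\pi^{(i)}000\dots$. The policy $p$ plays $v^{(i)}_t$ in cycle $t$ if $n_i^2<t\le n_{i+1}^2$, and plays $0$ if $h<t\le n_1^2$.

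Call $i$ \emph{good} if $s_i\le T(k)<\infty$ for some $k\le n_i$. Suppose only finitely many $i$ were good. Given $k$, we could take $i$ beyond all the good ones with $n_i\ge k$, and $\theta_k(0)$ would halt if and only if it halted within $s_i$ steps. Then $A$ would compute the halting problem and be rich. So infinitely many $i$ are good.

Fix a good $i$ and a corresponding $k$. Write $n=n_i$ and $\pi=\pi^{(i)}$, let $w$ be the first $n^2$ bits of $v^{(i)}$, and let $q=\phi_{G(w,k)}$. This environment is total. We claim that, against $p$, its output begins with $\sigma_n$.

Let $t\le J_n^2$, and let $j$ satisfy $(j-1)^2<t\le j^2$. Since $J_n^2\le n_{i+1}^2$, the string $u$ formed in cycle $t$ consists of the first $\max(n^2,t)$ bits of $v^{(i)}$. If $j\le n$, then
\[
|\pi_1\cdots\pi_j|\le|\pi_1\cdots\pi_n|\le(n-1)^2.
\]
If $j>n$, then $|\pi_1\cdots\pi_j|\le(j-1)^2<t$. In both cases $u$ begins with $\pi_1\cdots\pi_j$. As $T(k)\ge s_i$, the output in cycle $t$ is the $t$th symbol of $\sigma_n$. This proves the claim.

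The first $n^2\ge h$ outputs of $q$ do not depend on the actions, and $\sigma_n\sqsupseteq x_1^h$, so $q$ is consistent. By \eqref{finder} and (L),
\[
U(W_p(q))\ge F(n)\ge\max(n,1/P(\{q\})).
\]
Lemma \ref{criterion} shows that $p$ diverges.
\end{proof}

\begin{proof}[Proof of (b)]
Write $a=|Y|$. For $\tau\in X^t$ with $t\ge1$, put
\[
\mu(\tau)=t^{-2}a^{-t}\sum_{s\in Y^t}\nu(s,\tau).
\]
This function is lower semicomputable. For each $s$, the sum of $\nu(s,\tau)$ over $\tau$ is at most the value of $\nu$ at the empty pair. So $\mu$ has a finite sum, and the coding theorem gives a constant $c$ with
\begin{equation}\label{channel}
\nu(s,\tau)\le c\,t^2a^t\,2^{-K(\tau)}\qquad\text{for all } t\ge1,\ s\in Y^t,\ \tau\in X^t.
\end{equation}

Choose $\log a<\delta'<\delta<\log|X|$. By Lemma \ref{amplify}, $A$ computes a sequence $(\sigma_n)$ over $X$ of rate $\delta$. Let $U$ be the staircase of the pairwise incomparable strings
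\[
\tau_n=x_1^h\,0^n1\,\sigma_{n^2}.
\]
The string $\sigma_{n^2}$ has a prefix $\tau$ with $|\tau|\ge n^2$ and $K(\tau)\ge\delta|\tau|$. Let $\tau'=x_1^h0^n1\tau$ and $t=|\tau'|$. For large $n$ we have $K(\tau')\ge K(\tau)-O(1)\ge\delta't$.

Put $\varepsilon=(\delta'-\log a)/2$. By \eqref{channel}, for all large $n$ and all $p$,
\[
\nu(s_p(\tau_n),\tau_n)\le\nu(s_p(\tau'),\tau')\le c\,t^22^{-2\varepsilon t}\le2^{-\varepsilon n}.
\]
So the series \eqref{staircase} converges, uniformly in $p$.

The policies form a compact space, being a product of copies of the finite set $Y$. The probability of perceiving $\tau_n$ depends on only finitely many values of $p$. Expected utility is therefore a uniform limit of continuous functions of $p$, so it is bounded and attains its maximum.
\end{proof}

\begin{corollary}\label{classification}
Assume (L) and (S).
\begin{enumerate}
\item If $|Y|=1$ or $X$ is infinite, then $A$ escapes if and only if it computes a DNC function.
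\item If $2\le|Y|<|X|<\infty$, then $A$ escapes if and only if it is rich.
\item If $X$ is finite and $|Y|\ge|X|$, then no oracle escapes. Indeed, if every policy converges, then $U$ is bounded on $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem \ref{dnc} for (1) and Theorem \ref{main} for (2). For (3), apply Theorem \ref{never} to $U$ and to $-U$.
\end{proof}

\section{Results about Rich Oracles}

We still have to show that case (2) differs from case (1). Recall that the \emph{effective Hausdorff dimension} and \emph{effective packing dimension} of a binary sequence $z$ are the lower and upper limits of $K(z_1^m)/m$.

\begin{lemma}\label{place}
An oracle is rich if and only if it computes a binary sequence $z$ and a function $f$ such that, for some $\delta>0$, every interval $[n,f(n)]$ with $n\ge1$ contains an $m$ with $K(z_1^m)\ge\delta m$. Every oracle that computes a sequence of positive effective Hausdorff dimension is rich, and every rich oracle computes a DNC function.
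\end{lemma}

\begin{proof}
Given $z$ and $f$, the strings $z_1^{f(n)}$ have rate $\delta$. Conversely, a rich oracle computes a binary sequence $(\sigma_n)$ of rate $1/2$, by Lemma \ref{amplify}. Build $z$ in pieces: if the first $i-1$ pieces form the string $v$, let the next be $\sigma_{\max(i,|v|)}$. Its complex prefix $\tau$ has $|\tau|\ge\max(i,|v|)$, so
\[
K(v\tau)\ge K(\tau)-O(\log|v\tau|)\ge|v\tau|/5
\]
for all $i$ from some $i_0$ on. Let $f(n)$ be the position where piece $\max(n,i_0)$ ends.

If $z$ has positive effective Hausdorff dimension, its prefixes have a positive rate once the first few are dropped. Finally, for a sequence of rate $1/2$ and large $n$, the complex prefix $\tau$ of $\sigma_n$ gives $K(\sigma_n)\ge K(\tau)-O(\log|\tau|)\ge n/3$. A subsequence satisfies the condition in \eqref{kms}.
\end{proof}

Neither implication can be reversed, and the function $f$ cannot be omitted.

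\begin{theorem}\label{separate}
\leavevmode
\begin{enumerate}
\item[(a)] There is a DNC function that computes a sequence of effective packing dimension $1$ but is not rich.
\item[(b)] There is a rich oracle that computes no sequence of positive effective Hausdorff dimension.
\end{enumerate}
\end{theorem}

It was known that some DNC function computes no sequence of positive effective Hausdorff dimension; this follows from Ambos-Spies et al.\ (2004) together with Kjos-Hanssen, Merkle and Stephan (2011, Theorem 2.3). Each part of the theorem strengthens that fact.

We use Kumabe's method of bushy trees, in the form developed by Ambos-Spies et al.\ (2004) and Greenberg and Miller (2011), and surveyed by Khan and Miller (2017). Let $g$ be a function from $\mathbb N$ to the positive integers. A finite tree of strings in $\mathbb N^*$ with root $\alpha$ is \emph{$g$-bushy} if each node $\beta$ that is not a leaf has at least $g(|\beta|)$ children. A set $B$ of strings is \emph{$g$-big above $\alpha$} if some such tree has all its leaves in $B$. Otherwise it is \emph{$g$-small above $\alpha$}. Two standard facts will do.

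\begin{enumerate}
\item[(i)] If $B$ is $g$-small and $C$ is $g'$-small above $\alpha$, then $B\cup C$ is $(g+g')$-small above $\alpha$.
\item[(ii)] If $B$ is $g$-small above $\alpha$, then every $g$-bushy tree with root $\alpha$ has a leaf above which $B$ is $g$-small. In particular, $B$ is $g$-big above fewer than $g(|\alpha|)$ children of $\alpha$.
\end{enumerate}

For (i), suppose a $(g+g')$-bushy tree has its leaves in $B\cup C$. Working from the leaves to the root, the pigeonhole principle shows that above each node either $B$ is $g$-big or $C$ is $g'$-big. For (ii), if there were no such leaf, grafting a witnessing tree onto each leaf would make $B$ $g$-big above $\alpha$.

Both constructions pass through a sequence of \emph{conditions} $(\alpha,B,g)$, in which $g$ is computable and $B$ is closed under extension and $g$-small above $\alpha$. The strings $\alpha$ extend one another and grow without bound, and the sets $B$ increase. Since $\alpha\notin B$ at every stage, the limit $f$ of the strings $\alpha$ has no prefix in any $B$. For a Turing functional $\Phi$, we write $\Phi^\beta$ for the computations that consult only the finite string $\beta$.

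\begin{proof}[Proof of Theorem \ref{separate}(a)]
Start with $\alpha$ empty, $g=2$, and $B$ the set of $\beta$ with $\beta(e)=\theta_e(e)$ for some $e<|\beta|$. In a $2$-bushy tree we can always step to a child that avoids $\theta_e(e)$, so this is a condition. It ensures that $f$ is DNC.

By Lemma \ref{amplify}, $f$ will not be rich if no functional $\Phi$ computes from it a binary sequence of rate $1/2$. We deal with each $\Phi$ in turn. Let $(\alpha,B,g)$ be the current condition, and let $d=|\alpha|$. For $i\ge d$ put
\[
\ell_i=i+\prod_{j=d}^{i}g(j),\qquad g'(i)=2^{\ell_i}g(i),
\]
and put $g'(i)=1$ for $i<d$. The numbers $\ell_i$ are strictly increasing. Let $C_n$ be the set of $\beta$ for which $\Phi^\beta(n)$ halts with a binary string. If some $C_n$ is $g'$-small above $\alpha$, pass to $(\alpha,B\cup C_n,g+g')$. Then $\Phi^f$ is not a total sequence of binary strings.

Otherwise, given $n$, we can find by search a $g'$-bushy tree with root $\alpha$ and leaves in $C_n$. Attach to each leaf $\beta$ the sequence $\Phi^\beta(n)000\dots$. We prune the tree from the leaves to the root so that, for each node of length $i$, the sequences remaining above it agree in their first $\ell_i$ bits. A leaf needs no pruning. At any other node of length $i$, each child already determines $\ell_{i+1}>\ell_i$ bits. There are at least $2^{\ell_i}g(i)$ children, so some $g(i)$ of them determine the same first $\ell_i$ bits. Keep exactly these. Call the resulting tree $S_n$. It is $g$-bushy and computable from $n$.

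Let $m\ge n\ge\ell_d$, and choose $i$ with $\ell_i\le m<\ell_{i+1}$. The first $m$ bits of the sequence at a leaf of $S_n$ are determined by its ancestor of length $i+1$, or by the leaf itself if it is shorter. There are at most $\prod_{j=d}^ig(j)\le m$ such nodes. So at most $m$ strings of length $m$ occur as prefixes of these sequences, and they can be listed from $n$ and $m$. Each has complexity $O(\log m)$, with a constant depending only on $\alpha$, $g$ and $\Phi$.

Fix $n$ so large that this bound is below $m/2$ for all $m\ge n$. By (ii), choose a leaf $\beta$ of $S_n$ above which $B$ is $g$-small, and pass to $(\beta,B,g)$. Then $\Phi^f(n)=\Phi^\beta(n)$ violates the requirement for rate $1/2$.

After each such step, we extend the current string $\alpha$ by one number. Of the $2^{L-1}$ numbers with $L$ binary digits, fewer than $2^{L-2}$ have complexity below $L-2$, and by (ii) fewer than $g(|\alpha|)$ fail to give a condition. So for every large $L$ we can choose one with complexity at least $L-2$. Let $z$ be the concatenation of the binary expansions of $f(0),f(1),\dots$. The prefix of $z$ ending with the chosen number has length $L+O(1)$ and complexity at least $L-O(1)$, with constants depending only on $\alpha$. Taking $L$ large enough each time gives $z$ effective packing dimension $1$.
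\end{proof}

\begin{proof}[Proof of Theorem \ref{separate}(b)]
Let $L_i=2^{3^i}$, so that $L_{i+1}=L_i^3$. We now use only strings with $\beta(i)<4^{L_i}$ for all $i<|\beta|$. We also require $g$ to have the form $g_c(i)=c\,2^{L_i}$, for an integer $c$ with $1\le c\le2^{L_{|\alpha|}}$. Every string of length $i\ge|\alpha|$ then has at least $g_c(i)$ children. So by (ii), we can lengthen $\alpha$ as much as we like while keeping $B$ and $c$.

Start with $\alpha$ empty, $c=1$, and $B$ the set of $\beta$ with $K(\beta(i))<L_i$ for some $i<|\beta|$. Fewer than $2^{L_i}$ numbers have complexity below $L_i$, so this is a condition. It ensures that $f(n)$, written with $2L_n$ binary digits, has complexity at least $L_n-O(1)$. Hence $f$ is rich.

For each functional $\Phi$ and each $k\ge1$, we arrange that $\Phi^f$ is not a binary sequence $z$ with $K(z_1^m)>m/k$ for all $m\ge k$. This suffices. Given $(\alpha,B,g_c)$, lengthen $\alpha$ to a string $\beta$ of length $i+1$, where $i$ is large in terms of $c$, $k$ and $\Phi$. Put $m=L_i^2\ge k$. For $\tau\in\{0,1\}^m$, let $C_\tau$ be the set of strings from which $\Phi$ computes $\tau$ as its first $m$ bits.

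Suppose some $C_\tau$ is $g_c$-big above $\beta$. Let $\tau$ be the first one found by a search, which needs only $\beta$, $c$ and $\Phi$. Then
\[
K(\tau)=O(L_0+\dots+L_i)=O(L_i),
\]
with constants depending only on $c$ and $\Phi$. So $K(\tau)\le m/k$ for large $i$. By (ii), we can extend $\beta$ to a member of $C_\tau$ above which $B$ is $g_c$-small.

Otherwise, (i) shows that $B'=B\cup\bigcup_\tau C_\tau$ is $g_{c'}$-small above $\beta$, where $c'=(2^m+1)c$. For large $i$ we have $c'\le2^{L_i^3}=2^{L_{|\beta|}}$. So $(\beta,B',g_{c'})$ is a condition, and it ensures that $\Phi^f$ is not a total binary sequence.
\end{proof}

\section{Discussion}

De Blanc (2009) proposed the Kolmogorov complexity of the perception sequence as an unbounded utility function under which any policy has finite expected utility. For computable policies and the weights $2^{-i}$ this is right, since $\phi_i$ then produces a sequence of complexity $O(\log(i+2))$. It does not extend to all the policies of his formalism. If $X$ is finite and $|Y|\ge|X|$, Theorem \ref{never} gives a divergent policy, whatever finite utilities are assigned to the uncomputable sequences. With binary actions and binary perceptions, for instance, a utility function under which all policies converge must be bounded on $D$.

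When actions are fewer than perceptions, and (S) holds, an uncomputable utility function can work. Almost every oracle has effective Hausdorff dimension $1$ and so is rich. The agent could therefore draw its utility function by tossing coins. For finite alphabets, Theorem \ref{main}(b) even gives it an optimal policy. Wyeth and Hutter (2025) obtain optimal policies for general utility functions by assuming continuity, which for finite alphabets forces boundedness.

On the other hand, some uncomputability is of no help at all. By Arslanov's completeness criterion (see Downey and Hirschfeldt, 2010), a computably enumerable set computes a DNC function only if it computes the halting problem. So de Blanc's theorem holds unchanged for utility functions that are $A$-unbounded for any incomplete computably enumerable $A$.

Among finite alphabets with $2\le|Y|<|X|$, the sizes do not affect which oracles escape. Two actions against a million perceptions demand the same oracle strength as a million actions against a million and one. Both demand strictly more than a single action does, by Theorem \ref{separate}(a).

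We have not decided whether the prefixes can be removed from the definition of richness. That is, does every rich oracle compute an infinite set of binary strings $\sigma$ that all satisfy $K(\sigma)\ge|\sigma|/2$?

\end{document}
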